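# Robust Policy Evaluation without a Table: Penalties Are Polynomial, Constraints Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Markov decision process (MDP) limits its adversary either by a divergence constraint or by a divergence penalty. The penalized form was proposed as a statistically equivalent surrogate that can be learned with one number per state-action pair. We show that evaluating a policy in this form needs no table at all, and that the two forms then cease to be equivalent. Let $H$ be the effective horizon and let the penalty be proportional to $H$. For a class of smooth divergences that includes $\chi^2$, we estimate the robust value of a deterministic policy within $\alpha H$ from $O(H^{1+\omega}\alpha^{-C})$ samples, for any $\omega>0$. A variant uses $O(H^{C}\alpha^{-2})$ samples. Neither bound depends on the number of states, and no structure is assumed on the transitions. For the constrained form with the corresponding radius, we prove that every algorithm needs $H^{\Omega(\log(1/\alpha))}$ samples. The main tool is a method for sampling the jumps of a value function along a trajectory while evaluating the function at few points of it.

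## 1 Introduction

A policy that performs well in a simulator may fail when the dynamics change slightly. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) measure this risk by letting an adversary perturb each transition law. In the *constrained* form, the perturbation stays in a divergence ball of radius $\rho$. In the *penalized* form, the adversary pays $\lambda$ times the divergence. Yang et al. (2023) used the penalized form to reduce storage from $O(|\mathcal S|^2|\mathcal A|)$ to $O(|\mathcal S||\mathcal A|)$. They argued that the two forms are statistically equivalent, with $\lambda$ in the role of $1/\rho$.

For most simulators, a table of size $|\mathcal S||\mathcal A|$ is still far too large. Ordinary policy evaluation does not need one. With $H=(1-\gamma)^{-1}$, averaging rollouts gives the value of a state within $\alpha H$ from $O(H\alpha^{-2})$ transitions. A robust value, however, is not an expectation under the simulator. The worst-case law at each step depends on the robust values of the successors, and nested simulation of these values has cost exponential in $H$. This leads to the question:

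> *Can the robust value of a policy be estimated at a cost that is polynomial in the horizon and the accuracy, and independent of the number of states?*

The answer depends on which form is used.

**Contributions.** We fix $\beta>0$ and take $\lambda=H/\beta$ and $\rho=1/\lambda$. At this scale both adversaries can change the value by a constant fraction of its range. It includes the choice $\lambda=H$ made in Section 5 of Yang et al. (2023).

| Problem | Samples for accuracy $\alpha H$ | Source |
|---|---|---|
| Non-robust | $O(H\alpha^{-2})$ | rollouts |
| Penalized | $O(H^{1+\omega}\alpha^{-C})$, any $\omega>0$ | Theorem 4.1 |
| Penalized | $O(H^{C}\alpha^{-2})$ | Theorem 4.2 |
| Constrained | at least $H^{c\log(1/\alpha)}$ | Theorem 5.1 |

Thus, at any fixed relative accuracy, penalized robust evaluation costs almost the same power of $H$ as simulating one trajectory. Constrained robust evaluation has no algorithm polynomial in $H$ and $1/\alpha$.

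In Section 3 we apply an exponential change of variables. It leaves a nonlinearity that is cubic in the increments of the value along the trajectory, so only large increments matter. We call these *jumps*. Newton's method solves the resulting equation in $O(\log\log(1/\alpha))$ steps.

Each Newton iterate is available only through simulation of the previous one. Scanning a trajectory for jumps would multiply the cost by $H$ at every step, which is not polynomial overall. In Section 4 we sample the jumps without bias from about $H^{1/m}$ evaluations, for any integer $m$, and solve each Newton equation from such samples. In Section 5 we prove the lower bound.

**Related Work.** Sample bounds for tabular robust MDPs grow at least linearly in $|\mathcal S||\mathcal A|$. This holds for model-based methods (Shi et al., 2023) and for model-free ones (Yang et al., 2023; Jiao and Li, 2026). The penalized operator is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007), and Mortensen and Talebi (2026) give tabular bounds in that language. Li et al. (2026) treat continuous states with mixture ambiguity sets, up to a function approximation error.

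Sparse sampling (Kearns et al., 2002) is independent of $|\mathcal S|$ but exponential in the horizon. So is its robust version (Shazman et al., 2025); see Dam et al. (2026) for robust tree search. For entropy-regularized planning, Grill et al. (2019) linearize at recursively computed estimates and obtain a polynomial dependence on the accuracy at fixed discount. We use that idea too. For general nested expectations, Syed and Wang (2023) and Şen et al. (2026) attain the Monte Carlo rate when the number of stages is fixed.

Beck et al. (2020) handle many stages when the nonlinearities have a bounded total Lipschitz constant. The Kullback–Leibler (KL) penalty has this structure, because the exponential transformation (Howard and Matheson, 1972) removes all of its nonlinearity except that due to discounting. This exact cancellation is special to KL (compare Kupper and Schachermayer, 2009). For $\chi^2$, a nonlinear term of order one can occur at any step. We know of no earlier polynomial bound in that case.

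Several of our tools are borrowed. The second-order agreement of smooth certainty equivalents with the exponential one goes back to Pratt (1964). Our norm estimates are discrete versions of those for martingales of bounded mean oscillation (Kazamaki, 1994). We sum a divergent series by the interpolation method of Barvinok (2016), and remove bias as in Rhee and Glynn (2015) and Blanchet and Glynn (2015).

Section 2 fixes notation, Sections 3–5 give the results, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

The state space is finite or countable. We fix a deterministic stationary policy $\pi$ and write $P(\cdot|x)$ and $R(x)\in[0,1]$ for its transition law and reward. We assume $\gamma\ge1/2$. Rewards are known, and a generative model returns an independent draw from $P(\cdot|x)$ at any requested state $x$.

At a state $x$, the symbol $\mathbb E$ averages over $X'\sim P(\cdot|x)$ and over any internal randomness. For a bounded function $a$ we put
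$$\Delta a=a(X')-a(x),\qquad \sigma_a^2(x)=\mathbb E(\Delta a)^2 .$$
Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $f$ and $\beta$.

**Robust Markov Decision Processes.** Let $D_f(Q\|P)=\mathbb E f(dQ/dP)$, with value $+\infty$ unless $Q\ll P$. The two robust values of $\pi$ are the bounded solutions of
$$V^\pi_{\rm rob,p}(x)=R(x)+\gamma\inf_Q\big\{QV^\pi_{\rm rob,p}+\lambda D_f(Q\|P(\cdot|x))\big\},$$
$$V^\pi_{\rm rob,c}(x)=R(x)+\gamma\inf_{D_f(Q\|P(\cdot|x))\le\rho}QV^\pi_{\rm rob,c}.$$

**Assumption 2.1.** The function $f$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$. It satisfies $f(1)=f'(1)=0$ and $f'(t)\to\infty$ as $t\to\infty$. On every bounded interval, $f''$ is bounded below by a positive constant.

This covers $\chi^2$, KL, and the Cressie–Read divergences between them.

**Distributionally Robust Optimization.** Put $r=R/H$ and $v=V^\pi_{\rm rob,p}/H\in[0,1]$. Then $v=r+\gamma\mathcal Rv$, where
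$$\mathcal Ru(x)=\inf_Q\{Qu+\beta^{-1}D_f(Q\|P(\cdot|x))\}=\max_\eta\{\eta+\mathbb E\varphi(u(X')-\eta)\} \tag{1}$$
and $\varphi(z)=\min_{t\ge0}\{tz+f(t)/\beta\}$ (Ben-Tal and Teboulle, 2007). The maximizer $\eta_u$ lies in $[\inf u,\sup u]$ and solves $\mathbb E\varphi'(u(X')-\eta)=1$. The minimizer $Q_u$ has density $w_u=\varphi'(u(X')-\eta_u)$.

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi'(0)=1$. Its derivative is locally Lipschitz, and $\varphi''=-\beta/f''(\varphi')$ wherever $\varphi'>0$. Hence, almost everywhere on bounded sets,
$$\varphi''(z)=-\theta+O(|z|),\qquad \theta:=\beta/f''(1). \tag{2}$$
Arithmetic, random numbers, and evaluations of $\varphi,\varphi',\exp,\log$ count as single operations.

## 3 Exponential Form of Penalized Robust MDPs

Estimates in the supremum norm lose a factor $H$. We therefore use $G=\sum_{t\ge0}\gamma^tP^t$ to define
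$$[\psi]=\big\|G|\psi|\big\|_\infty,\qquad \|a\|_*=[(I-\gamma P)a].$$
Note that $[\psi]\le H\|\psi\|_\infty$ and $\|G\psi\|_*=[\psi]$. For an operator $K$ we write $\|K\|=\sup_e[Ke]/\|e\|_*$.

**Lemma 3.1.**

(a) We have $\|a\|_\infty\le\|a\|_*\asymp\|a\|_\infty+[Pa-a]$ and $[\sigma_a^2]\le10\|a\|_\infty\|a\|_*$.

(b) We have $\|ab\|_*\lesssim\|a\|_*\|b\|_*$. If $\chi$ is $C^3$ on a compact interval, then $a\mapsto\chi(a)$ is bounded and Lipschitz for $\|\cdot\|_*$ on each $\|\cdot\|_*$-bounded set of functions with values in that interval.

To start Newton's method we switch the reward on gradually. For $\tau\in[0,1]$, let $v_\tau=\tau r+\gamma\mathcal Rv_\tau$ and $y^*_\tau=e^{-\theta v_\tau}$. Thus $y^*_0\equiv1$ and $v_1=v$.

**Lemma 3.2.** We have $\|y^*_\tau\|_*\lesssim1$ and $\|y^*_\tau-y^*_{\tau'}\|_*\lesssim|\tau-\tau'|$.

Fix $\tau$ and let $\mathcal Y=\{y:\|y-y^*_\tau\|_*\le e^{-\theta}/2\}$. For $y=e^{-\theta u}\in\mathcal Y$ define
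$$\Phi(y)=y^{1/\gamma}e^{\theta\tau r/\gamma},\qquad \Psi(y)=e^{-\theta\mathcal Ru},\qquad g(y)=y-\gamma\Phi(y),\qquad \Xi(y)=\Psi(y)-Py.$$
The Bellman equation becomes
$$F(y):=\gamma\Phi(y)-\gamma\Psi(y)=(I-\gamma P)y-g(y)-\gamma\Xi(y)=0. \tag{3}$$
The map $g$ acts pointwise, and $g,g',g''$ are $O(1/H)$.

Put $\kappa=w_u\Psi(y)(x)/y(X')$. The derivative of $\Psi$ in the direction $e$ is $\mathbb E[\kappa\,e(X')]$, and $\mathbb E[(\kappa-1)y(X')]=\Xi$. Therefore $DF(y)=I-\gamma P-K_1(y)-K_2(y)$, where
$$K_1e=\Big(g'(y)+\frac{\gamma\,\Xi}{y}\Big)e,\qquad K_2e(x)=\gamma\,\mathbb E\Big[(\kappa-1)\Big(e(X')-\frac{y(X')}{y(x)}e(x)\Big)\Big].$$
Since $DF(y)y-F(y)=\Phi(y)/H$, the Newton iterate $y^+$ solves
$$(I-\gamma P-K_1-K_2)\,y^+=\Phi(y)/H. \tag{4}$$

The next lemma shows that small increments contribute little to $\Xi$ and $\kappa-1$. Let
$$\kappa_0(z)=\varphi'(z)e^{\theta z},\qquad \xi_0(z)=1-e^{-\theta z}-\theta\varphi(z).$$

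**Lemma 3.3.** On bounded sets, $|\kappa_0(z)-1|\lesssim z^2$ and $|\xi_0(z)|\lesssim|z|^3$. For $y\in\mathcal Y$, with $z=\Delta u$ and $\sigma=\sigma_y$,
$$|\kappa-\kappa_0(z)|\lesssim\sigma(|z|+\sigma),\qquad |\Xi/y-\mathbb E\xi_0(z)|\lesssim\sigma^3 .$$
In particular, $\mathbb E|\kappa-1|+|\Xi|\lesssim\sigma^2$.

For KL we have $\kappa\equiv1$ and $\Xi\equiv0$. For $f(t)=(t-1)^2$ we have $\theta=\beta/2$ and $\xi_0(z)=\theta^3z^3/6+O(z^4)$.

Finally, equation (4) is well conditioned uniformly in $H$. It remains so when $K_2$ and then $K_1$ are switched off.

**Lemma 3.4.**

(a) The maps $y\mapsto K_i(y)$ are bounded and Lipschitz on $\mathcal Y$.

(b) Let $(s_1,s_2)$ lie on the broken line $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. Then $A=I-\gamma P-s_1K_1(y^*_\tau)-s_2K_2(y^*_\tau)$ is invertible, and $\|A^{-1}\psi\|_*\lesssim[\psi]$.

## 4 Results with a Penalty

No function is ever stored. A function $y$ is represented by a *$\zeta$-oracle*: a randomized routine that returns, at any state $x$, a number $\hat y(x)$ within $\zeta$ of $y(x)$. Different calls are independent.

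Our estimates, including the oracles, are accurate with probability at least $1-p$. In the analysis we replace each inaccurate answer by the exact value, so that all estimates are always accurate. Every function and expectation below refers to this idealized execution. The proof of Theorem 4.1 chooses $p$ so that it agrees with the real execution with high probability.

A *signed sample* $\mu$ is a finite list of weighted states. We write $\mu(e)$ for the weighted sum of the values of $e$, and $|\mu|$ for the sum of the absolute weights.

### 4.1 Estimating Sums over Jumps

We want to estimate a sum over the jumps of a function $y$ along a trajectory. Bisection alone fails, because $y$ can jump and return between two inspected times. A bounded martingale that has moved away from its starting value does, however, stay away with probability comparable to the displacement. We can therefore detect a fraction of the excursions, reweight them, and resample their futures.

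Newton iterates are not martingales. Their drift is located at the jumps of the previous iterate, so we monitor all iterates together.

**Definition 4.1.** A *tower* consists of functions $y_0\equiv1,y_1,\dots,y_j$ with values in $[0,2]$ and thresholds $1/2\ge\delta_0\ge\dots\ge\delta_j>0$, such that $\|y_i\|_*\lesssim1$ and
$$|Py_i-y_i|\lesssim H^{-1}+\mathbb P(|\Delta y_{i-1}|\ge3\delta_{i-1}),\qquad 1\le i\le j. \tag{5}$$
We write $\Pi_j=\delta_0\cdots\delta_j$.

Fix an integer $m\ge1$ and put $M=\max\{1,\lfloor(c\,4^{-m}\delta_jH)^{1/m}\rfloor\}$, where $c$ is a small constant. Each simulated state carries a *mark* $(\hat y_0,\dots,\hat y_j)$, which is computed only when first needed. For marked states let
$$d(x,x')=\max_{i\le j}|\hat y_i(x)-\hat y_i(x')|/\delta_i .$$
A *block of level $l$* is a path of $M^l$ steps. It is *flagged* if its endpoints are at distance at least $4^{-l}$. Algorithm 1 converts a routine $\mu^{(l)}$ that vanishes on unflagged blocks of level $l$ into one for level $l+1$.

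> **Algorithm 1: The routine $\mu^{(l+1)}$**
>
> **Input:** a block of level $l+1$, whose sub-blocks have endpoints $x_0,\dots,x_M$.
>
> 1. If the block is not flagged, return $0$.
> 2. Find the first $n$ with $d(x_0,x_n)\ge4^{-l}/2$. If there is none, return $0$.
> 3. Resample the block after $x_n$ independently until the result is flagged. Let $N$ be the number of attempts.
> 4. Resample the block after $x_n$ once more, without conditioning.
> 5. Return $N$ times the sum of $\mu^{(l)}$ over the flagged sub-blocks of this last path.

**Lemma 4.1 (Sampling jumps).** Suppose each $y_i$ in a tower has a $(4^{-m}\delta_i/32)$-oracle. Let $\mu(x,x')$ be a randomized signed sample with $\mathbb E|\mu(x,x')|^2\le B$, which vanishes unless $|y_j(x')-y_j(x)|\ge3\delta_j$. From any initial state $X_0$ one can draw a signed sample $\nu$ such that
$$\mathbb E\nu=\sum_{t\ge0}\gamma^t\,\mathbb E\mu(X_t,X_{t+1}),\qquad \mathbb E|\nu|=\sum_{t\ge0}\gamma^t\,\mathbb E|\mu(X_t,X_{t+1})|,\qquad \mathbb E|\nu|^2\le\Lambda B,$$
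where $\Lambda=(4^m/\Pi_j)^{O(m)}$. In expectation this takes $\Lambda H$ transitions and $\Lambda H^{1/m}$ calls to $\mu$ and to the oracles.

### 4.2 Learning $V^\pi_{\rm rob,p}$

**Sparse linearization.** We first replace the coefficients in (4) by coefficients carried by jumps.

**Lemma 4.2.** Let $\delta$ be small and let $y\in\mathcal Y$ have a $\delta^{10}$-oracle. There are signed samples $\mu_1(x,x')$ and $\mu_2(x,x')$ with the following properties.

(a) They vanish unless $|y(x')-y(x)|\ge3\delta$. Their second moments are $\delta^{-O(1)}$. In expectation they use $\delta^{-O(1)}\log(1/p)$ transitions and oracle calls.

(b) $\mathbb E|\mu_i(x,X')|\lesssim\min\{\sigma_y^2,\ \mathbb P(|\Delta y|\ge3\delta)\}$.

(c) The operators
$$\tilde K_1e(x)=\mathbb E[g'(\hat y(x))]\,e(x)+\mathbb E\mu_1(x,X')(e),\qquad \tilde K_2e(x)=\mathbb E\mu_2(x,X')(e)$$
satisfy $\|\tilde K_i-K_i(y)\|\lesssim\delta$.

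Applying the lemma to $(y_j,\delta_j)$, we define the next iterate by
$$(I-\gamma P-\tilde K_1-\tilde K_2)\,y_{j+1}=\tilde b,\qquad \tilde b=\mathbb E\,\Phi(\hat y_j)/H. \tag{6}$$
The noise of the oracle for $y_j$ is averaged into the coefficients. Hence $y_{j+1}$ is a deterministic function, and evaluating it more accurately does not require a more accurate oracle for $y_j$.

**Solving the linear equation.** Lemma 4.1 lets us sample from $G\tilde K_1$ and $G\tilde K_2$. The Neumann series for (6) need not converge when $\beta$ is large. Lemma 3.4(b) allows us to replace it by a polynomial of logarithmic degree.

**Lemma 4.3 (One Newton step).** There are constants $c_0,C_1>0$ with the following property. Suppose a tower has $\|y_j-y^*_\tau\|_*\le c_0$ and $\delta_j\le c_0$, and each $y_i$ has a $4^{-m}\delta_i^{10}$-oracle. Then (6) has a unique bounded solution. It satisfies (5) with $i=j+1$, and
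$$\|y_{j+1}-y^*_\tau\|_*\le C_1\big(\|y_j-y^*_\tau\|_*^2+\delta_j\big).$$
For each $\zeta\le1/2$, it has a $\zeta$-oracle that uses in expectation $WH$ transitions and operations and $WH^{1/m}$ calls to the earlier oracles, where
$$W=(4^m/\Pi_j)^{O(m)}\zeta^{-O(1)}\log^2(1/p).$$

**Choosing the parameters.** Let $a$ be a small constant, $j_0$ a large constant, and $m=\lceil4/\omega\rceil$.

> **Algorithm 2: Robust policy evaluation without a table**
>
> 1. Put $a_j=a$ for $j\le j_0$, and $a_{j+1}=a_j^{3/2}$ for $j\ge j_0$. Let $k\ge j_0$ be the first index with $a_k\le c\alpha$.
> 2. Put $\tau_j=\min\{1,j/j_0\}$, $\delta_j=a_j^2$, $m_j=m(k-j)^2$ and $\zeta_j=4^{-m_j}\delta_j^{10}$.
> 3. Start from $y_0\equiv1$. For $j<k$, define a $\zeta_{j+1}$-oracle for $y_{j+1}$ by Lemma 4.3, with parameters $\tau_{j+1}$ and $m_j$.
> 4. At the given state $x$, return $-(H/\theta)\log\hat y_k(x)$.

**Theorem 4.1.** Let Assumption 2.1 hold, fix $\beta,\omega>0$, and put $\lambda=H/\beta$. There is $C=C(f,\beta,\omega)$ such that the following holds for every MDP, deterministic policy $\pi$, state $x$ and $\alpha\le1/2$. With probability at least $3/4$, Algorithm 2 returns a number within $\alpha H$ of $V^\pi_{\rm rob,p}(x)$ after at most
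$$C\,H^{1+\omega}\,\alpha^{-C}$$
transitions and operations. It stores at most $CH\log^C(H/\alpha)$ states and numbers.

Theorem 4.1 reaches accuracy $H^{-O(1)}$ at polynomial cost. From that accuracy the remaining bias can be removed.

**Theorem 4.2.** In the same setting, $V^\pi_{\rm rob,p}(x)$ has an unbiased estimator whose variance and expected cost are $H^{O(1)}$. Consequently $H^{O(1)}\alpha^{-2}$ transitions suffice for accuracy $\alpha H$ with probability $3/4$.

For example, take $f(t)=(t-1)^2$ and $\lambda=H$. The two-state instance behind Theorem 3.2 of Yang et al. (2023) requires order $H\alpha^{-2}$ samples. So the exponent of $H$ in Theorem 4.1 is optimal up to $\omega$, and the exponent of $\alpha$ in Theorem 4.2 is optimal.

**Discussion.**

- *Choice of $m_j$.* Step $j$ multiplies the cost by roughly $H^{1/m_j}a_j^{-O(m_j)}$. Early steps are coarse and can afford a large $m_j$. Our choice makes $\sum_j1/m_j$ small while keeping $\sum_jm_j\log(1/a_j)$ of order $\log(1/\alpha)$.
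- *Policy selection.* Taking medians raises the confidence at logarithmic cost. A nearly best policy among $n$ candidates therefore costs $O(n\log n)$ evaluations. Optimization over all policies needs exponentially many samples in $H$ even on deterministic trees (Kearns et al., 2002), where the adversary has no effect.
- *Deterministic policies.* The cancellation in Lemma 3.3 requires the adversary to act on all the randomness of a step. It fails if the policy adds randomness that the adversary cannot perturb.

## 5 Results with a Constraint

To leading order, a penalized adversary gains the sum of the conditional variances of the value. This sum does not change when several small increments are revealed at once. A constrained adversary gains the sum of the conditional standard deviations, which does change.

We encode a bit in whether increments are revealed singly or in groups. Reading the bit requires many branching trajectories, and the encoding can be nested.

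**Theorem 5.1.** Let $D_f$ be the $\chi^2$ or KL divergence, fix $\beta>0$, and put $\rho=\beta/H$. There are $c,\alpha_0,H_0>0$, depending only on $\beta$, such that the following holds for $H\ge H_0$ and $\alpha\le\alpha_0$. Suppose an algorithm uses at most $N$ samples and, on every finite MDP with one action and known rewards, estimates $V^\pi_{\rm rob,c}(x)$ within $\alpha H$ with probability $3/4$. Then
$$N\ge H^{c\log(1/\alpha)}.$$

**Discussion.** For constant absolute accuracy, that is $\alpha\asymp1/H$, the penalized form costs $H^{O(1)}$ and the constrained form costs $H^{\Omega(\log H)}$. This does not contradict the tabular comparison of Yang et al. (2023), since our instances have more states than the algorithm has samples.

## 6 Concluding Remarks

On large state spaces, replacing the constraint by a penalty changes the complexity of robust policy evaluation from superpolynomial to polynomial. Our result concerns complexity, and the algorithm is not tuned for practice. The ratio $\beta=H/\lambda$ is fixed, and the exponent $C$ given by the proof is large and grows quickly with $\beta$. It remains open to find the best dependence on $\beta$, and to decide whether one algorithm can attain $H^{1+o(1)}\alpha^{-2}$.

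# Appendix

## A Proofs of Section 3

**Proof of Lemma 3.1.** (a) Since $a=G(I-\gamma P)a$, we have $\|a\|_\infty\le\|a\|_*$. The identity
$$\gamma(P-I)=(1-\gamma)I-(I-\gamma P) \tag{7}$$
gives $[Pa-a]\le4\|a\|_*$ and $\|a\|_*\le\|a\|_\infty+[Pa-a]$. It also gives $G(P-I)a^2\le2\|a\|_\infty^2$. Now apply $G$ to
$$\sigma_a^2=(P-I)a^2-2a(P-I)a.$$

(b) Cauchy–Schwarz and (a) give $[\sigma_a\sigma_b]\lesssim\|a\|_*\|b\|_*$. The bounds for $ab$ and $\chi(a)$ follow from
$$(P-I)(ab)=a(P-I)b+b(P-I)a+\mathbb E[\Delta a\,\Delta b],$$
$$(P-I)\chi(a)=\chi'(a)(P-I)a+O(\|\chi''\|_\infty\sigma_a^2).$$
For the Lipschitz bound, apply these two bounds to $\chi(a)-\chi(b)=(a-b)\int_0^1\chi'(b+t(a-b))\,dt$. ∎

**Lemma A.1.** If $\|u\|_\infty,\|a\|_\infty\lesssim1$ and $h$ is bounded, then
$$Q_{u+a}a\le\mathcal R(u+a)-\mathcal Ru\le Q_ua,\qquad |(Q_{u+a}-Q_u)h|\lesssim\sigma_a\sigma_h .$$
In particular $Q_u$ is the derivative of $\mathcal R$ at $u$. Also $Q_0=P$.

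*Proof.* The first claim follows from the infimum in (1). Put $D=w_{u+a}-w_u$. Since $\varphi'$ is nonincreasing and Lipschitz,
$$D^2\le-C\,D\,\big(a(X')-\eta_{u+a}+\eta_u\big).$$
Since $\mathbb ED=0$, this gives $\mathbb ED^2\le-C\,\mathbb E[D\,\Delta a]$, and hence $\mathbb ED^2\lesssim\sigma_a^2$. Finally, $(Q_{u+a}-Q_u)h=\mathbb E[D\,\Delta h]$. ∎

Call a Markov kernel $Q$ *monotone* if, at each state, its density $w$ with respect to $P$ is a nonincreasing $O(1)$-Lipschitz function of $v_\tau(X')$. Put $G_Q=\sum_t\gamma^tQ^t$.

**Lemma A.2.** If $Q$ is monotone, then $\|G_Q\sigma_{v_\tau}^2\|_\infty\lesssim1$ and $\|G_Q|\psi|\|_\infty\lesssim[\psi]$.

*Proof.* Write $v=v_\tau$. For a large constant $B$,
$$e^{-Bz}-1+B\varphi(z)\ge z^2\qquad(|z|\le1). \tag{8}$$
To see this, use $\varphi(z)\ge z-Cz^2$ and put $z_0=1/(3C+3)$. For $z\le0$, use $e^{-Bz}-1+Bz\ge B^2z^2/2$. For $0\le z\le z_0$, use $e^{-t}-1+t\ge\min\{t,t^2\}/3$. For $z\ge z_0$, the left side of (8) is at least $B\varphi(z_0)-1$.

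Taking $\eta=v(x)$ in (1) gives $\mathbb E\varphi(\Delta v)\le\mathcal Rv-v\le2/H$. Let $h=e^{-Bv}$. Both $h(X')$ and $w$ are nonincreasing in $v(X')$, so $Qh\ge Ph$. By (8),
$$(Q-I)h\ge e^{-B}\sigma_v^2-2B/H.$$
Applying $G_Q$ and using (7) for $Q$ proves the first claim.

For the second, let $\psi\ge0$ with $[\psi]=1$, and put $a=G\psi\in[0,1]$. Define $S=\|G_Q\psi\|_\infty$ and $E^2=\|G_Q\sigma_a^2\|_\infty$. Since $\mathbb E(w-1)^2\lesssim\sigma_v^2$,
$$(I-\gamma Q)a=\psi+O(\sigma_v\sigma_a).$$
Cauchy–Schwarz and the first claim give $S\le1+CE$. Moreover,
$$\sigma_a^2\le2\,\mathbb E[w(\Delta a)^2]+\mathbb P(w<1/2)\le2\,\mathbb E[w(\Delta a)^2]+C\sigma_v^2 .$$
Lemma 3.1(a), applied to the kernel $Q$, now gives $E^2\le20(S+CE)+C\lesssim1+E$. Hence $E$ and $S$ are $O(1)$. ∎

**Proof of Lemma 3.2.** The kernel $P$ is monotone, so $[\sigma_{v_\tau}^2]\lesssim1$. We have
$$\mathbb E\varphi(\Delta v_\tau)\le\mathcal Rv_\tau-v_\tau\le\mathbb E\Delta v_\tau,$$
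and the middle term is $O(1/H)$. Thus $|\mathbb E\Delta v_\tau|\lesssim\sigma^2_{v_\tau}+1/H$, which gives $\|v_\tau\|_*\lesssim1$.

Let $a=v_\tau-v_{\tau'}$. Contraction gives $\|a\|_\infty\le|\tau-\tau'|$. By Lemma A.1,
$$|(I-\gamma P)a|\lesssim|\tau-\tau'|/H+(\sigma_{v_\tau}+\sigma_{v_{\tau'}})\sigma_a .$$
Therefore $\|a\|_*\lesssim|\tau-\tau'|+(\|a\|_\infty\|a\|_*)^{1/2}$, and so $\|a\|_*\lesssim|\tau-\tau'|$. Lemma 3.1(b) transfers both bounds to $y^*_\tau$. ∎

**Proof of Lemma 3.3.** By (2), $|\kappa_0'(z)|\lesssim|z|$ almost everywhere. Also $\xi_0'(z)=\theta e^{-\theta z}(1-\kappa_0(z))$. Integration gives the first two bounds.

On $\mathcal Y$ we have $|z|\asymp|\Delta y|$. Put $\eta=\eta_u-u(x)$ and $a=\mathcal Ru-u$, so that
$$\mathbb E\varphi'(z-\eta)=1,\qquad a=\eta+\mathbb E\varphi(z-\eta).$$
The first equation gives $|\varphi'(-\eta)-1|\lesssim\sigma$. By (2) and monotonicity of $\varphi'$, it follows that $|\eta|\lesssim\sigma$. Since $\varphi(t)+(\varphi'(t)-1)/\theta=O(t^2)$, the two equations give $a-\eta=O(\sigma^2)$. The bound on $\kappa$ now follows from
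$$\kappa=\kappa_0(z-\eta)\,e^{\theta(\eta-a)}.$$

Expanding $\varphi(z)$ around $z-\eta$ and using (2),
$$\mathbb E\varphi(z)=a-\theta\eta^2/2+O(\sigma^3)=(1-e^{-\theta a})/\theta+O(\sigma^3).$$
Substitute this in $\Xi/y=e^{-\theta a}-\mathbb Ee^{-\theta z}$. ∎

**Proof of Lemma 3.4.** (a) Lemmas 3.1–3.3 give
$$[K_ie]\lesssim\|e\|_\infty. \tag{9}$$
So $DF$ is bounded, and $F$ is bounded and Lipschitz from $\mathcal Y$ to the norm $[\cdot]$. By (3), so is $\Xi$. Hence $K_1$ is Lipschitz. With $h=e/y$ we have
$$DF(y)e=\gamma^{-1}F(y)\,h+\Psi(y)\,(I-\gamma Q_u)h.$$
Each factor is bounded and Lipschitz in $y$. For $h$ this holds in $\|\cdot\|_*$ by Lemma 3.1. For $\Psi$ it holds in $\|\cdot\|_\infty$. For $I-\gamma Q_u$ it holds in operator norm by Lemma A.1. Thus $DF$ is Lipschitz, and so is $K_2$.

(b) Put $y=y^*_\tau$ and $z=\Delta v_\tau$, and let $k_1$ be the function by which $K_1$ multiplies. Define
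$$\tilde w=(1-s_2+s_2\kappa)e^{-s_1\theta z},\qquad b=\gamma\,\mathbb E\tilde w,\qquad d_{s}=1-sk_1-\gamma\,\mathbb Ee^{-s\theta z}.$$
Let $Q$ have density $\tilde w/\mathbb E\tilde w$. On both segments of the broken line, substitution gives
$$A(y^{s_1}h)=y^{s_1}\{b\,(I-Q)h+d_{s_1}h\}.$$
Since $\kappa e^{-\theta z}=w_{v_\tau}\Psi/y$, the kernel $Q$ is monotone and $b\asymp1$.

We have $K_2y=0$ and $DF(y)y=\Psi/H$. Therefore $d_1=\Psi/(Hy)$. The inequality $t^s\le1-s+st$ gives
$$d_s\ge(1-s)/H+s\,d_1\gtrsim1/H.$$
So $A(y^{s_1}h)=\psi$ is equivalent to
$$(I-Q)h+\tilde d\,h=\psi_1,\qquad \tilde d\ge c/H,\quad|\psi_1|\lesssim|\psi|.$$
This is the fixed-point equation of an order-preserving contraction, so it has a unique bounded solution.

Let $\bar h=G_Q|\psi_1|$. Then $(I-Q)\bar h\ge|\psi_1|-\|\bar h\|_\infty/H$. By comparison, $|h|\le\bar h+\|\bar h\|_\infty/c$. Lemma A.2 gives $\|h\|_\infty\lesssim[\psi]$. For $e=y^{s_1}h$, (9) then gives $\|e\|_*\le[\psi]+[K_1e]+[K_2e]\lesssim[\psi]$. ∎

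## B Proofs of Section 4.1

**Proof of Lemma 4.1.**

*Large increments are few.* Cut a path of length at most $H$ at deterministic times. For $0<t\le2$, let $Z$ count the pieces over which $y_i$ changes by at least $t$. Since $\gamma^H\ge1/4$, Lemma 3.1 bounds both the expected quadratic variation and the expected total absolute drift of $y_i$ along the path by $O(1)$. Markov's inequality, applied to the martingale part and to the drift, gives $\mathbb EZ\lesssim t^{-2}$ from every initial state. The Markov property then gives
$$\mathbb EZ\lesssim t^{-2}\,\mathbb P(Z\ge1),\qquad \mathbb EZ^2\lesssim t^{-4}. \tag{10}$$

*Displacements persist.* Consider Algorithm 1 with $l<m$, and put $s=4^{-l}$. Let $q$ be the conditional probability that the block is flagged, given the marked path up to $x_n$. We claim that
$$q\ge4^{-m}\,\Pi_j^{O(1)}. \tag{11}$$
If $n=M$ then $q=1$. Otherwise $M\ge2$, and the block has length at most $c4^{-m}\delta_jH$.

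Put $t=5s/16$. Let $\mathcal E$ be the event that $|y_i(x_M)-y_i(x_0)|\ge t\delta_i$ for some $i\le j$. By the accuracy of the oracles, $\mathcal E$ implies that the block is flagged. We prove the following statement by induction on $i$:

> If the chain is at a state $x$ inside the block with $|y_i(x)-y_i(x_0)|\ge(t+\varsigma)\delta_i$, where $s/8\le\varsigma\le1$, then $\mathcal E$ has conditional probability at least $\varsigma\prod_{1\le h\le i}c'\delta_h^3$.

For $i=0$ the hypothesis never holds. For $i\ge1$, suppose $y_i(x)>y_i(x_0)$; the other sign is symmetric. Let $\mathcal J$ be the event that $y_{i-1}$ makes a step of size at least $3\delta_{i-1}$ in the rest of the block. By (5) and (10),
$$t\delta_i+2\,\mathbb P(\mathcal E)\ \ge\ \mathbb Ey_i(x_M)-y_i(x_0)\ \ge\ (t+\varsigma)\delta_i-Cc4^{-m}\delta_j-C\delta_{i-1}^{-2}\,\mathbb P(\mathcal J).$$
For small $c$ this shows that $\mathbb P(\mathcal E)$ or $\mathbb P(\mathcal J)$ is at least $c'\varsigma\delta_i^3$. In the first case we are done.

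On $\mathcal J$, the chain visits a state where $y_{i-1}$ differs from $y_{i-1}(x_0)$ by at least $3\delta_{i-1}/2\ge(t+1)\delta_{i-1}$. Apply the induction hypothesis with $\varsigma=1$ at the first such visit. This completes the induction.

At $x_n$, some $y_i$ differs from $y_i(x_0)$ by at least $(s/2-s/16)\delta_i=(t+s/8)\delta_i$. The constants can be absorbed because every $\delta_h\le1/2$. This proves (11).

*Algorithm 1 is unbiased.* If the index $n$ does not exist, the triangle inequality shows that no sub-block is flagged. Otherwise, condition on the marked path up to $x_n$. The indicator that the input is flagged has mean $q$, and $N$ has mean $1/q$. These two variables and the path drawn in step 4 are conditionally independent. That path has the conditional law of the input. Hence, for a block drawn from the chain,
$$\mathbb E\mu^{(l+1)}(\text{block})=\mathbb E\sum_{\text{sub-blocks}}\mu^{(l)}(\text{sub-block}).$$
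The same identity holds for $|\cdot|$, since $N\ge0$.

*The estimator.* Draw $T$ with $\mathbb P(T\ge t)=\gamma^t$. Let $\mu^{(0)}$ equal $\mu(X_t,X_{t+1})$ on steps $t\le T$, and zero on later steps. It vanishes on unflagged steps. Cover the steps $0,\dots,T$ by blocks of level $m$, and let $\nu$ be the sum of $\mu^{(m)}$ over these blocks. The two identities in the lemma follow.

*Moments and cost.* Put $U=(4^m/\Pi_j)^{C}$ for a large constant $C$. Among the first $n$ sub-blocks in step 5, only the last can be flagged. Each later flagged sub-block changes some $y_i$ by at least $s\delta_i/2$. So, by (10), the number of recursive calls has second moment at most $U$ for every input. By (11), $\mathbb EN^2\le U$.

Each level therefore multiplies the largest conditional second moment by at most $U^2$, and the expected number of calls by at most $U$. Apart from recursive calls, one execution of Algorithm 1 inspects $O(M+N)$ marks and simulates at most $(N+1)H$ steps. The number of top blocks is at most $1+T/M^m$, whose second moment is $O((8^m/\delta_j)^2)$. Since $M\le H^{1/m}$, the remaining claims follow. ∎

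## C Proofs of Section 4.2

**Proof of Lemma 4.2.** Write $\sigma=\sigma_y(x)$. Say that a transition *fires* if fresh oracle answers at its endpoints differ by at least $4\delta$. Let $q$ be the probability that $(x,X')$ fires. Firing implies $|\Delta y|\ge3\delta$, and $|\Delta y|\ge5\delta$ implies firing. Hence
$$9\delta^2q\le\sigma^2\le25\delta^2+4q. \tag{12}$$

If $(x,x')$ does not fire, return zero. Otherwise, estimate $q$ within $\delta^2/2$ from fresh samples, and compute $\hat\xi,\hat k,x''$ as described below. With $\mathbf 1_x$ denoting unit weight at $x$, return
$$\mu_1=\gamma\hat\xi\,\mathbf 1_x,\qquad \mu_2=\gamma\hat k\Big(\mathbf 1_{x''}-\frac{\hat y(x'')}{\hat y(x)}\mathbf 1_x\Big).$$
The estimate of $q$ is independent of $x'$ and of firing, so we may condition on it. In each of the two cases we prove (b) and
$$\big|\mathbb E\mu_1(e)-\gamma\,\Xi\,e/y\big|+\big|\mathbb E\mu_2(e)-K_2e\big|\lesssim\delta\,\sigma\,(\sigma_e+\sigma\|e\|_\infty). \tag{13}$$
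We use that $e(X')-e(x)y(X')/y(x)$ has $L^2$ norm $O(\sigma_e+\sigma\|e\|_\infty)$.

*Case 1: the estimate is at most $\delta^2$.* Then $\sigma\lesssim\delta$. Let $\hat z$ be the value of $z=\Delta u$ computed from the oracle answers. Set
$$x''=x',\qquad \hat\xi=\xi_0(\hat z),\qquad \hat k=\kappa_0(\hat z)-1.$$
On firing transitions both numbers are $O(z^2)$, which gives (b).

By Lemma 3.3, replacing $\Xi/y$ by $\mathbb E\xi_0(z)$ costs $O(\delta\sigma^2)$, and replacing $\kappa$ by $\kappa_0(z)$ costs $O(\delta\sigma)$ in $L^2$. Discarding the transitions that do not fire has the same costs, because they have $|z|\lesssim\delta$. Oracle errors are $O(\delta^{10})$ and enter only on an event of probability $q\le\sigma^2/(9\delta^2)$. Cauchy–Schwarz gives (13).

*Case 2: the estimate exceeds $\delta^2$.* Then $q\ge\delta^2/2$, and (12) gives $\delta^4\lesssim\sigma^2\lesssim q$. By a grid search with fresh sample means, find $\hat\eta$ such that
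$$|\mathbb E\varphi'(u(X')-\hat\eta)-1|\lesssim\delta^{10}.$$
The difference $\varphi'(u(X')-\hat\eta)-w_u$ is bounded and has constant sign. Its $L^2$ norm is therefore $O(\delta^5)$. By concavity, $\hat\eta$ is $O(\delta^{10})$-optimal in (1). Further sample means give estimates $\hat\Psi$ and $\hat\Xi$ with error $O(\delta^{10})$.

Let $N$ be the number of fresh transitions from $x$ up to the first that fires. Draw a fresh $x''\sim P(\cdot|x)$, put $\hat u=-\theta^{-1}\log\hat y$, and set
$$\hat\xi=N\,\frac{\hat\Xi}{\hat y(x)},\qquad \hat k=N\Big(\varphi'(\hat u(x'')-\hat\eta)\frac{\hat\Psi}{\hat y(x'')}-1\Big).$$
In expectation, $\mathbb EN=1/q$ cancels the firing probability. All remaining coefficient errors are $O(\delta^5)=O(\delta\sigma^2)$ in $L^2$, which gives (13). Lemma 3.3 gives $\mathbb E|\mu_i|\lesssim\sigma^2+\delta^5\lesssim\min\{\sigma^2,q\}$, and hence (b).

Part (a) follows from Hoeffding's inequality and $\mathbb EN^2\le8\delta^{-4}$. Part (c) follows from (13), Lemma 3.1, and $|g'(\hat y)-g'(y)|\lesssim\delta^{10}/H$. ∎

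**Proof of Lemma 4.3.**

*Invertibility.* Put $\tilde A(s)=I-\gamma P-s\tilde K_1-s^{n}\tilde K_2$. As $n\to\infty$, the largest distance from the curve $\{(s,s^n):0\le s\le1\}$ to the broken line tends to zero. Lemmas 3.4(a) and 4.2 give $\|\tilde K_i-K_i(y^*_\tau)\|\lesssim c_0$.

Choose a large constant $n$ and a small $c_0$. By Lemma 3.4(b) and a Neumann series,
$$\|\tilde A(s)^{-1}\psi\|_*\lesssim[\psi] \tag{14}$$
for all complex $s$ within some constant distance $2c_1$ of $[0,1]$. We may take $c_1\le1/4$.

*Error and drift.* Write $y=y_j$ and $y^*=y^*_\tau$. Then
$$\tilde A(1)(y_{j+1}-y^*)=\big(\tilde b-\Phi(y)/H\big)+\big(DF(y)-\tilde A(1)\big)y^*+\big(DF(y)(y-y^*)-F(y)\big).$$
In the norm $[\cdot]$, the first two terms are $O(\delta_j)$. The third is $O(\|y-y^*\|_*^2)$, because $F(y^*)=0$ and $DF$ is Lipschitz. Now (14) gives the error bound. For small $c_0$ it also gives $y_{j+1}\in\mathcal Y$. Condition (5) then follows from (6) and Lemma 4.2(b), with a constant independent of $j$.

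*Reduction to short products.* Put $L_i=G\tilde K_i$ and
$$\mathsf R(s)=(I-sL_1-s^nL_2)^{-1}G\tilde b,$$
so that $y_{j+1}=\mathsf R(1)$. The function
$$\phi(t)=-c_1\log\big(1-(1-e^{-1/c_1})t\big)$$
has $\phi(0)=0$ and $\phi(1)=1$. It maps a disc of some constant radius $R_0>1$ into the region where (14) holds. By Cauchy's estimate, the Taylor polynomial of $\mathsf R\circ\phi$ of degree $D$, evaluated at $t=1$, is within $O(R_0^{-D})$ of $y_{j+1}$. Some $D=O(\log(1/\zeta))$ makes this error at most $\zeta/2$.

Near $t=0$, expand $\mathsf R(\phi(t))$ as a Neumann series. The product $L_{i_1}\cdots L_{i_d}G\tilde b$ is multiplied by $\phi(t)^{d'}$ for some $d'\ge d$. It contributes to the Taylor polynomial only if $d'\le D$. Since $|\phi|\le2$ on the unit disc, its coefficient is at most $(D+1)2^D$ in absolute value. So it suffices to estimate at most $2^{D+1}$ such products, each within $\zeta^{O(1)}$.

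*Estimating a product.* Lemmas 4.1 and 4.2 give a signed sample for the jump part of $L_i$ at any state. For the part of $L_1$ that involves $g'$, run the chain to a time $T$ with $\mathbb P(T=t)=\gamma^t/H$, and put weight $Hg'(\hat y(X_T))=O(1)$ on $X_T$. The function $G\tilde b$ is sampled in the same way.

The resulting sample $\nu$ for $L_i$ satisfies
$$\mathbb E|\nu|\lesssim1+[\sigma_y^2]\lesssim1,\qquad \mathbb E|\nu|^2\le n_0:=(4^m/\Pi_j)^{O(m)}.$$
Draw $n_0$ independent copies of $\nu$. Select one entry from the pooled lists with probability proportional to its absolute weight. Keep its sign, and give it absolute weight $n_0^{-1}\sum_h|\nu_h|$. This single weighted state is still unbiased for $L_i$. Its weight has second moment at most $(\mathbb E|\nu|)^2+1=O(1)$.

Apply this procedure successively for $L_{i_1},\dots,L_{i_d}$, and multiply the weights by a final sample of $G\tilde b$. The result is unbiased and has second moment $C^{D+1}=\zeta^{-O(1)}$. Its cost is the sum of the costs of the $d+1$ steps. A median of means with $\zeta^{-O(1)}\log(1/p)$ repetitions gives the required oracle. ∎

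**Proof of Theorem 4.1.**

*Accuracy.* Choose $a$ so that $2a\le c_0$, $5C_1a\le1$ and $2C_1\sqrt a\le1$. By Lemma 3.2, choose $j_0$ so that consecutive functions $y^*_{\tau_j}$ are within $a$ of each other. By Lemma 4.3 and induction, the iterates form a tower and
$$\|y_j-y^*_{\tau_j}\|_*\le a_j.$$
Indeed, the next error is at most $C_1(4a^2+a^2)\le a$ for $j<j_0$, and at most $2C_1a_j^2\le a_{j+1}$ for $j\ge j_0$. The oracles are accurate enough because $m_i\ge m_j$ for $i\le j$. The idealized output therefore has error $O(Ha_k)$, which is at most $\alpha H$ for small $c$.

*Cost.* Let $T_j\ge H$ bound the expected total cost of a call to any of the oracles $0,\dots,j$, nested calls included. Lemma 4.3 allows
$$T_{j+1}\le T_j\,H^{1/m_j}\exp\!\big(O(m_j^2+m_j\log(1/a_j))\big)\log^2(1/p).$$
Here we used $\log(1/\Pi_j)\lesssim\log(1/a_j)$.

We have $k\lesssim\log\log(4/\alpha)$ and $\log(1/a_j)\lesssim(2/3)^{k-j}\log(1/\alpha)$. Consequently
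$$\sum_{j<k}\frac1{m_j}\le\frac\omega2,\qquad \sum_{j<k}\big(m_j^2+m_j\log(1/a_j)\big)\lesssim m^2\log(1/\alpha).$$
Also $\log^{2k}(1/p)\le\exp\big(k^2+(\log\log(1/p))^2\big)$. Therefore
$$T_k\le H^{1+\omega/2}\,\alpha^{-C}\exp\big((\log\log(1/p))^2\big).$$

Take $p=(\alpha/H)^{C'}$ with $C'$ large. Then $pT_k\le1/10$, and $T_k$ satisfies the bound in the theorem. The real and idealized executions agree until some estimate fails, which has probability at most $pT_k$. The idealized cost exceeds $10T_k$ with probability at most $1/10$. We stop the algorithm at that cost.

*Storage.* At step $j$ the recursion keeps $O(m_j)$ paths of length at most $H$, with at most $k+1$ oracle answers per state. Entries of signed samples are passed to a weighted reservoir sampler as they are produced. Means are accumulated in place. The medians and the Taylor coefficients need polylogarithmic storage. ∎

**Proof of Theorem 4.2.** We construct a recursive estimator $Z(x)$ of $v(x)$. Put $J(\eta)=\eta+\mathbb E\varphi(v(X')-\eta)$. The density $w_v$ is bounded and has mean one, so $\mathbb P(w_v\ge1/2)\gtrsim1$. On bounded sets, $\varphi''\le-c$ wherever $\varphi'\ge1/4$. Hence
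$$|J'(\eta)|\asymp|\eta-\eta_v|\qquad(\eta\in[0,1]).$$

*Three routines.* Suppose routines $\mathsf V_\delta$ estimate $v$ with values in $[0,1]$ and $L^4$ error at most $\delta$. Let $\mathsf D_\delta(\eta)$ be the sum of two averages over independent successors $Y$:

- the average of $\lceil\delta^{-2}\rceil$ copies of $1-\varphi'(\mathsf V_{\sqrt\delta}(Y)-\eta)$;
- the average of $\lceil\delta^{-1}\rceil$ copies of $\varphi'(\mathsf V_{\sqrt\delta}(Y)-\eta)-\varphi'(\mathsf V_\delta(Y)-\eta)$.

Its mean is $1-\mathbb E\varphi'(\mathsf V_\delta(Y)-\eta)$, and it is within $O(\delta)$ of $J'(\eta)$ in $L^2$.

Run $O(\log(1/\delta))$ steps of bisection, deciding each sign by a median of $O(\log(1/\delta))$ copies of $\mathsf D_\delta$. Outside an event of probability $\delta^4$, a sign is wrong only within $O(\delta)$ of $\eta_v$. This gives a routine $\mathsf E_\delta$ that estimates $\eta_v$ with $L^4$ error $O(\delta)$.

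Put $\delta_n=cH^{-12}2^{-n}$. At level $n=0$, build the three routines from Theorem 4.1 by taking medians. Their cost is $H^{O(1)}$. At levels $n\ge1$, build them from medians of means of recursive calls to $Z$. The sample sizes are chosen for a bound $\|Z\|_2\le\Sigma$, where $\Sigma=O(H)$ is fixed below. Each routine at level $n\ge1$ then makes $O(H^2\delta_n^{-13/4})$ calls to $Z$.

*Telescoping.* Let $\eta_n$ be independent outputs of $\mathsf E_{\delta_n}$. For one independent successor $Y$, put $u_n=\mathsf V_{\delta_n}(Y)$ and $z_n=u_n-\eta_n$. The numbers
$$A_n=\mathbb E\big[\eta_n+\varphi(z_n)+\varphi'(z_n)(v(Y)-u_n)\big]$$
converge to $\mathcal Rv(x)$. Let $\bar Z$ be the mean of $\lceil\Sigma^2\delta_n^{-2}\rceil$ fresh calls to $Z(Y)$. For $n\ge1$ define
$$\begin{aligned}\Gamma_n={}&\varphi(z_n)-\varphi(z_{n-1})-\varphi'(z_n)(z_n-z_{n-1})\\&+\big(\varphi'(z_n)-\varphi'(z_{n-1})\big)(\bar Z-u_{n-1})+(\eta_n-\eta_{n-1})\,\mathsf D_{\delta_n}(\eta_n).\end{aligned}$$
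Suppose the recursive calls are unbiased and have $L^2$ norm at most $\Sigma$. Expanding gives $\mathbb E\Gamma_n=A_n-A_{n-1}$. The Taylor remainder and the two products each have $L^2$ norm $O(\delta_n^2)$.

*The estimator.* Draw $\eta_0$ and $\lceil\delta_0^{-2}\rceil$ independent pairs $(Y^i,u^i)$, with $u^i=\mathsf V_{\delta_0}(Y^i)$. Put $w^i=\varphi'(u^i-\eta_0)$. Let $\bar w$ be the mean of the $w^i$, and let $\xi$ be the mean of $\eta_0+\varphi(u^i-\eta_0)-w^iu^i$. Choose an index $I$ with probability proportional to $w^i$, arbitrarily if all $w^i$ vanish.

Independently draw $B\sim\mathrm{Bernoulli}(\gamma)$ and $N$ with $\mathbb P(N=n)=\delta_n^{7/2}$ for $n\ge1$, and $N=0$ otherwise. Return
$$Z(x)=r(x)+\gamma\xi+B\,\bar w\,Z(Y^I)+\mathbf 1\{N\ge1\}\,\gamma\,\Gamma_N\,\delta_N^{-7/2},$$
evaluating only the terms that are switched on.

The expected number of direct recursive calls is at most $\gamma+O(H^2\delta_0^{1/4})\le1-1/(2H)$. So the recursion terminates almost surely, with at most $2H$ invocations in expectation. The expected cost is $H^{O(1)}$.

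Under the hypothesis on the recursive calls,
$$\mathbb EZ=r+\gamma A_0+\gamma(\mathcal Rv-A_0)=v.$$
Since $\|\bar w-1\|_2\lesssim\delta_0$ and $\sum_n\delta_n^{1/2}\lesssim1$, we also have
$$\|Z\|_2\le C+\sqrt\gamma\,(1+C\delta_0)\,\Sigma\le\Sigma\qquad\text{for }\Sigma=4CH.$$

To remove the hypothesis, let the calls at depth $d$ return $v$ exactly. By induction on $d$, these estimators are unbiased and have $L^2$ norm at most $\Sigma$. They converge almost surely to $Z$. Fatou's lemma and uniform integrability give both properties for $Z$. Averaging copies of $HZ$, with a cap on the total cost, proves the last claim. ∎

## D Proofs of Section 5

**Proof of Theorem 5.1.**

*The instance.* Let $K$ be a large absolute constant. Let $L$ be the largest multiple of $K$ that is at most $H/\max\{1,\beta\}$. For large $H$, the number $a=\sqrt{\rho L}$ satisfies $\min\{1,\beta\}/2\le a^2\le1$.

The chain has $k$ phases, each with layers $0,\dots,L$. A state has a hidden label consisting of a type $i\in\{0,1\}$ and a position $x$. The position starts at zero in each phase and moves as follows.

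- In type 0, every step adds an independent fair sign.
- In type 1, steps form groups of $K$. The first step of a group adds $K$ independent fair signs, and the other steps add nothing.

From layer $L$ the chain enters the next phase, whose type is 1 with probability
$$p(x)=\min\big\{1,\max\{0,\tfrac12+x/(2\sqrt L)\}\big\}.$$
After phase $k$, this new type selects one of two known absorbing states, with reward equal to the type. All other rewards are zero. The initial state leads to phase 1 with an unknown type $b$.

In each layer, every reachable label is carried by $M=400N^2$ states. Labels are assigned to the states of a layer uniformly at random. A transition goes to a uniformly chosen state with the new label.

*The values.* A divergence cannot increase when states are mapped to labels, and each law on labels lifts to states with the same divergence. So robust values depend only on the layer and the label, and they solve the robust Bellman equation of the label chain.

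Let $\Delta_j$ be the value of type 1 minus that of type 0 at the start of phase $j$. Then $\Delta_{k+1}=H$. Suppose $\Delta=\Delta_{j+1}\ge0$. Up to an additive constant and a factor $\gamma$, the value in layer $L$ of phase $j$ is $W(x)=\Delta\,h(p(x))$, where
$$h(p)=\min\{q:D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho\}.$$
By joint convexity of $D_f$, the function $h$ is convex. It is nonnegative, with $h(0)=0$ and $h(1)=1$. Thus $W$ is nondecreasing, vanishes for $x\le-\sqrt L$, and equals $\Delta$ for $x\ge\sqrt L$.

The final position $X$ has the same nominal law in both types. In type 0 the adversary can give every sign the mean $-\sqrt\rho$. As the natural parameter of the signs decreases from zero to that point, $\mathbb EW(X)$ decreases at rate
$$\mathrm{Cov}(W(X),X)\ge2\sqrt L\,\Delta\ \mathbb P(X\ge\sqrt L)\,\mathbb P(X\le-\sqrt L)\ge c_2\sqrt L\,\Delta .$$
Here $c_2>0$ is absolute, by the Berry–Esseen theorem and $|\mathbb EX|\le\sqrt L$. So the adversary lowers $\mathbb EW$ by at least $c_2a\Delta$.

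In type 1 only $L/K$ steps of the label chain are random. Since KL is at most $\chi^2$, the adversary's path law has KL divergence at most $\rho L/K$ from the nominal one. By Pinsker's inequality, it lowers $\mathbb EW$ by at most $a\Delta/\sqrt{2K}$.

Choose $K\ge2/c_2^2$. Since $\gamma^{L+1}\ge1/8$,
$$\Delta_j\ge(c_2a/16)\,\Delta_{j+1}.$$
Take $k=\lfloor c_3\log(1/\alpha)\rfloor$ with $c_3=c_3(\beta)$ small. For small $\alpha$ we have $k\ge1$, and the two values of $b$ give initial values more than $2\alpha H$ apart. The algorithm therefore determines $b$ with probability $3/4$.

*Removing the names of states.* The algorithm touches at most $2N$ states. Given their labels, the other labels are uniformly arranged. A query at an untouched state meets a label whose law is within $2N/M$ of uniform. A non-absorbing answer is a touched state with probability at most $2N/M$. Otherwise it is uniform among the untouched states of its layer, whatever its label.

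Up to total variation $4N^2/M=1/100$, the interaction is therefore the following. The algorithm grows trees, each query creates a new child with a hidden label, and only absorbing states reveal anything. Trees rooted at guessed states are independent of $b$ and of the tree of the initial state. The algorithm can simulate them itself, so we consider only the tree of the initial state.

*Lazy simulation.* A *block* is the part of this tree that lies in one phase and descends from one node in layer 0, called its root. Its *exits* are the children of its nodes in layer $L$.

A block has two families of hidden variables. Family 0 has one sign on each edge. Family 1 has $K$ signs on the first edge of each group. Family $i$ determines a position $X^i_e$ for each exit $e$. If the root has type $i$, then $e$ has type
$$\mathbf 1\{U_e\le p(X^i_e)\}, \tag{15}$$
where $U_e$ is an independent uniform variable.

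We draw these variables only when the type of an exit is *requested*. The algorithm makes a request when it reaches an absorbing state. Answers are stored. A request for a new exit $e$ is served as follows.

1. Follow the path to $e$ until it leaves the paths of the earlier requested exits. If it leaves inside a group, draw the missing signs of that group independently.
2. For each entirely new group, draw $K$ fresh signs and use them in both families.
3. Draw $U_e$ and evaluate (15) for $i=0$ and $i=1$. If the results agree, return the common value. Otherwise request the type of the root, and return the result for that type.

Given the root's type $i$, the answer is always (15) for that $i$. The variables of family $i$ and the $U_e$ are independent of the past when they are drawn. So the block gives correctly distributed answers to any adaptive sequence of requests. Replacing the true blocks by lazy ones, from the last phase to the first, therefore preserves the law of the algorithm's view.

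*Counting requests.* Each new request increases the largest discrepancy between the two families at group boundaries by at most $2K$. At the $n$-th distinct request in a block, the two results in step 3 thus differ with conditional probability at most $Kn/\sqrt L$.

Let $Z$ be the number of requested exits of the block, and put $n_0=L^{1/4}/\sqrt K$. The root is requested only if $Z>n_0$ or one of the first $\lfloor n_0\rfloor$ requests disagrees. This has probability at most
$$\frac{\mathbb EZ}{n_0}+\frac{Kn_0}{\sqrt L}\,\mathbb EZ=2\sqrt K\,L^{-1/4}\,\mathbb EZ .$$
Sum over the blocks of a phase, and iterate over the $k$ phases. The probability that a root in phase 1 is requested is at most $(2\sqrt K L^{-1/4})^kN$.

Until such a request occurs, the execution does not depend on $b$. Determining $b$ with probability $3/4-1/100$ therefore requires this probability to be at least $0.4$. For large $H$,
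$$N\ge0.4\,\Big(\frac{L^{1/4}}{2\sqrt K}\Big)^k\ge H^{k/5}\ge H^{c\log(1/\alpha)}.\qquad∎$$
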